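# On-line Learning with Imperfect Monitoring: A Short Proof by Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated matrix games in which a player observes only a random signal, seeing neither her reward nor the opponent's action. Mannor and Shimkin gave an algorithm that attains the Partial Observation Bayes Envelope (POBE) when the opponent alone determines the signals. We give a short proof based on one use of linear programming duality. Duality replaces the hidden reward by an observable score that is linear in the signal frequencies, so attaining the POBE becomes a linear problem with perfect monitoring. Projected gradient ascent then attains the POBE, without blocks or estimation of signal distributions. The same duality statement gives a short proof of the theorem for the original algorithm, together with a rate of convergence. The argument extends to general signalling structures.

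## 1 Introduction

A player who repeatedly faces an arbitrary opponent can hope to earn as much as if she had known the opponent's action frequencies in advance. When she sees only signals, this goal has to be lowered, since different frequencies may produce the same observations. The appropriate goal is the best reward she could guarantee against all frequencies that are indistinguishable from the true ones. This is the Partial Observation Bayes Envelope (POBE).

A small example, an instance of [7, Example 2.1], shows both the difficulty and the idea of our proof. A buyer accepts or rejects shipments, each of which is good, marginal or bad. After deciding, she learns only the result of a test. The table lists her reward and the signal.

| | Good | Marginal | Bad |
|---|---|---|---|
| Accept | 1 | 0 | 0 |
| Reject | 1/2 | 1/2 | 1/2 |
| Test result | pass | pass or fail, equally likely | fail |

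If the pass rate is $\alpha$, the fraction of good shipments can be as low as $(2\alpha-1)^+$, so the POBE is $\max\{1/2,\,2\alpha-1\}$. Applied to a single test, the formula $(2\alpha-1)^+$ credits acceptance with 1 for a pass and 0 for a failure. This is too optimistic, since a marginal shipment earns credit $1/2$ on average and is worth 0. One remedy is to hold the action fixed over a long block and apply the formula to the pass rate of the block.

There is an easier remedy: credit acceptance with $+1$ for a pass and $-1$ for a failure, and credit rejection with $1/2$. The expected credit never exceeds the reward, and the better of the two average credits is exactly the POBE. The credits are observed, so any ordinary regret minimizing strategy will do. We show that such credits exist in every game.

Regret minimization under perfect monitoring goes back to [1] and to the approachability argument of [2, 3]. The attainability of the POBE was proved non-constructively in [4]. In [5], algorithms were given for games whose rewards have unbiased estimates based on the signals. Our credits relax that requirement from an equality to an inequality. Mannor and Shimkin [6] gave an explicit algorithm, based on blocks and approachability, for signals that depend on the opponent alone.

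The simplest later proof that we know is that of Lugosi, Mannor and Stoltz [7]. For deterministic signals it uses the worst reward compatible with the current signal, which is a special case of our credits. For random signals it uses blocks, projected frequency estimates, subgradients and Lipschitz continuity of the worst-case reward, and tuning to the horizon. Further proofs use calibration on Laguerre diagrams [8], or approachability combined with piecewise linear decompositions [9, 10]. Optimal rates were obtained in [8, 10]. Also close to our approach is [11], where mirror descent runs over the linear pieces of the envelope and is analyzed through an information ratio.

In this paper we reprove the main theorem of [6] (Theorem 2 there). Everything rests on Proposition 1, which dualizes the minimum in the definition of the POBE, as is customary in robust linear programming [12]. The step that we have not found in earlier work is to learn the mixed action and the dual variable *jointly*. This makes the problem linear and removes all the devices just listed. Section 3.1 shows in this way that an explicit algorithm attains the POBE. Since the theorem of [6] concerns one particular algorithm, Section 3.2 proves that exact statement too, again directly from Proposition 1. Section 4 treats general signals.

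## 2 The Model

Players P1 and P2 have finite action sets $\mathcal A$ and $\mathcal B$. At stage $t$, P1 draws $a_t$ from a mixed action $p_t\in\Delta(\mathcal A)$, and P2 simultaneously chooses $b_t$. P2 may use the entire past. P1 earns a random reward $r_t\in[0,R]$ with conditional mean $r(a_t,b_t)$. She observes only a signal $s_t$ from a finite set $\mathcal S$, with conditional law $P(\cdot\,|a_t,b_t)$. She knows the functions $r$ and $P$, which we extend bilinearly to mixed actions.

Let $\hat r_t$ be the average reward up to time $t$, and let $q_t$ be the empirical distribution of $b_1,\dots,b_t$. The POBE is
$$r^*(q)=\max_{p\in\Delta(\mathcal A)}\ \min_{q'\in Q(q)} r(p,q'),$$
where $Q(q)$ is the set of $q'\in\Delta(\mathcal B)$ with $P(\cdot\,|a,q')=P(\cdot\,|a,q)$ for all $a$. The cumulative regret is $\mathrm{Reg}_t=t\,(r^*(q_t)-\hat r_t)$.

**Definition 1.** *A strategy of P1 attains the POBE if, against every strategy of P2, $\limsup_{t}\mathrm{Reg}_t/t\le 0$ almost surely.*

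All norms and distances are Euclidean. We write $\mathbf E_t$ for expectation conditional on the first $t-1$ stages, $p_t$ and $b_t$. Besides the minimax theorem and basic linear programming [14], we use the following textbook facts.

* The projection onto a closed convex set is non-expansive. If $c$ is the projection of $x$, then $(c-x)\cdot(z-c)\ge0$ for all $z$ in the set.
* Square-integrable martingale differences $\xi_\tau$ satisfy $\mathbf E\|\sum_{\tau\le t}\xi_\tau\|^2=\sum_{\tau\le t}\mathbf E\|\xi_\tau\|^2$. If $\sum_\tau\mathbf E\|\xi_\tau\|^2/\tau^2<\infty$, then $\frac1t\sum_{\tau\le t}\xi_\tau\to0$ almost surely [15].

## 3 Signals Determined by P2

Assume in this section that $P(s|a,b)=P(s|b)$. Let $H$ be the matrix with columns $H_b=P(\cdot\,|b)$, and let $\Pi=\{Hq:q\in\Delta(\mathcal B)\}$. For $\pi\in\Pi$ put
$$w(p,\pi)=\min\{r(p,q):q\in\Delta(\mathcal B),\ Hq=\pi\},\qquad \varphi(\pi)=\max_p w(p,\pi),$$
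so that $r^*(q)=\varphi(Hq)$.

**Definition 2.** *A certificate is a pair $(p,g)\in\Delta(\mathcal A)\times\mathbb R^{\mathcal S}$ such that*
$$g\cdot H_b\le r(p,b)\qquad\text{for all } b\in\mathcal B. \tag{1}$$

In words, whatever P2 does, the observable credit $g(s)$ is on average at most the reward of $p$.

**Proposition 1.** *There is a constant $L$ such that, for every $p\in\Delta(\mathcal A)$ and $\pi\in\Pi$, some certificate $(p,g)$ has $\|g\|\le L$ and $g\cdot\pi=w(p,\pi)$. The set $\mathcal C$ of all certificates with $\|g\|\le L$ is compact and convex, and*
$$\varphi(\pi)=\max_{(p,g)\in\mathcal C} g\cdot\pi\qquad\text{for all }\pi\in\Pi. \tag{2}$$

*Proof.* The columns of $H$ have the same positive sum, so $Hq=\pi$ already forces $\sum_b q(b)=1$. Linear programming duality therefore gives
$$w(p,\pi)=\min\{r(p,q):q\ge0,\ Hq=\pi\}=\max\{g\cdot\pi: g\text{ satisfies (1)}\}.$$
Projecting $g$ onto the column space of $H$ changes neither the objective nor the constraints, so we restrict $g$ to that space. There the feasible polyhedron contains no line, and the maximum is attained at a vertex. A vertex is the unique solution in that space of a system $g\cdot H_b=r(p,b)$, $b\in I$, where $(H_b)_{b\in I}$ is a basis of the space. There are finitely many sets $I$, and the right-hand sides lie in $[0,R]$. Hence all these solutions are bounded by one constant $L$.

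Maximizing over $p$ gives (2). The set $\mathcal C$ is closed and bounded, and it is convex because (1) is jointly linear in $(p,g)$. □

By (2), the regret is a maximum of linear expressions:
$$\mathrm{Reg}_t=\max_{(p,g)\in\mathcal C}\ \sum_{\tau=1}^t\,(g\cdot H_{b_\tau}-r_\tau). \tag{3}$$
Let $h_t\in\mathbb R^{\mathcal S}$ be the unit vector of the observed signal $s_t$. Then $\mathbf E_t h_t=H_{b_t}$.

### 3.1 Play without blocks

P1 holds a certificate and plays its mixed action. After each stage she raises the credit of the signal she has just seen.

**Algorithm 1: Gradient Ascent on Certificates**

Start from any $(p_1,g_1)\in\mathcal C$, and let $\eta_t=t^{-1/2}$. At stage $t$:

1. Draw $a_t$ from $p_t$ and observe $h_t$.
2. Let $(p_{t+1},g_{t+1})$ be the projection of $(p_t,\ g_t+\eta_t h_t)$ onto $\mathcal C$.

**Theorem 1.** *Algorithm 1 attains the POBE. Moreover, $\mathbf E\,(r^*(q_t)-\hat r_t)^+=O(t^{-1/2})$, uniformly over the strategies of P2.*

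*Proof.* We first recall the gradient ascent bound of Zinkevich [13]. Let $\delta$ be the diameter of $\mathcal C$, let $z=(p,g)\in\mathcal C$, and write $z_\tau=(p_\tau,g_\tau)$. As the projection is non-expansive,
$$\|z_{\tau+1}-z\|^2\le\|z_\tau-z\|^2-2\eta_\tau\,(g-g_\tau)\cdot h_\tau+\eta_\tau^2\|h_\tau\|^2 .$$
Divide by $2\eta_\tau$ and sum by parts. Since $\eta_\tau$ decreases,
$$\sum_{\tau\le t}(g-g_\tau)\cdot h_\tau\ \le\ G_t:=\frac{\delta^2}{2\eta_t}+\frac12\sum_{\tau\le t}\eta_\tau\|h_\tau\|^2 .$$

Now let $\xi_\tau=h_\tau-H_{b_\tau}$ and $\zeta_\tau=g_\tau\cdot\xi_\tau+r(p_\tau,b_\tau)-r_\tau$. Inequality (1) for $(p_\tau,g_\tau)$ and $b_\tau$ can be rewritten as
$$g\cdot H_{b_\tau}-r_\tau\ \le\ (g-g_\tau)\cdot h_\tau-g\cdot\xi_\tau+\zeta_\tau .$$
Summing and using (3), we get
$$\mathrm{Reg}_t\le G_t+L\,\Big\|\sum_{\tau\le t}\xi_\tau\Big\|+\Big|\sum_{\tau\le t}\zeta_\tau\Big| . \tag{4}$$
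Here $G_t\le(\delta^2/2+1)\sqrt t$. The $\xi_\tau$ and $\zeta_\tau$ are bounded martingale differences, so the other two terms are $o(t)$ almost surely and $O(\sqrt t)$ in expectation. □

### 3.2 Play in blocks

We turn to the algorithm of [6]. Let $J$ be the projection onto $\Pi$, and put
$$m(p,q)=(r(p,q),Hq),\qquad \mathbf B=\{(v,\pi)\in\mathbb R\times\Pi: v\ge\varphi(\pi)\}.$$
By (2), $\mathbf B$ is closed and convex. Block $n$ has length $T_n$ and ends at time $t_n=T_1+\dots+T_n$. Within that block, $r^n$ denotes the average reward, and $q^n$ and $\pi^n$ denote the frequencies of P2's actions and of the signals.

**Algorithm 2: The Strategy of Mannor and Shimkin** ([6, Algorithm 1])

P1 maintains a point $x_n=(v_n,\bar\pi_n)$, consisting of a fictitious average reward and the overall signal frequency. In block $n$:

1. If $n=1$ or $v_{n-1}\ge\varphi(J\bar\pi_{n-1})$, choose $p^n$ arbitrarily.
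2. Otherwise, let $c$ be the projection of $x_{n-1}$ onto $\mathbf B$, and let $p^n$ maximize $\min_q\,(c-x_{n-1})\cdot m(p,q)$.
3. Play $p^n$ for $T_n$ stages. Set $\tilde r^n=w(p^n,J\pi^n)$ and $x_n=\frac1{t_n}\sum_{i\le n}T_i\,(\tilde r^i,\pi^i)$.

**Theorem 2** ([6, Theorem 2], with a rate)**.** *Algorithm 2 with $T_n=n^2$ attains the POBE. Indeed, against every strategy of P2 there is an almost surely finite random variable $K$ such that $r^*(q_t)-\hat r_t\le K\,t^{-1/6}$ for all $t$.*

*Proof.* Let $D$ be the diameter of $X=[0,R]\times\Delta(\mathcal S)$. Define
$$e_i=\|(r^i,\pi^i)-m(p^i,q^i)\|,\qquad W_n=\sum_{i\le n}T_ie_i,\qquad V_n=\Big(\sum_{i\le n}T_i^2\Big)^{1/2}.$$
Note that $t_n\|\bar\pi_n-Hq_{t_n}\|\le W_n$. The first two steps below hold on every sample path.

*Step 1: the distance to $\mathbf B$.* Following Blackwell's computation [2], we show by induction that
$$t_n\,d(x_n,\mathbf B)\le W_n+DV_n. \tag{5}$$
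For $n=1$ this holds because $x_1\in X$ and $\mathbf B$ meets $X$. Let $n>1$ and $y=(\tilde r^n,J\pi^n)\in X$. Since $\|\pi^n-J\pi^n\|\le\|\pi^n-Hq^n\|\le e_n$, every $c\in\mathbf B$ satisfies
$$t_n\,d(x_n,\mathbf B)\le\big\|t_{n-1}(x_{n-1}-c)+T_n(y-c)\big\|+T_ne_n .$$
It suffices to find $c\in\mathbf B$ for which this norm is at most $W_{n-1}+DV_n$.

If rule 1 was used, take $c=(v_{n-1},J\bar\pi_{n-1})\in\mathbf B\cap X$. Then $t_{n-1}\|x_{n-1}-c\|=t_{n-1}d(\bar\pi_{n-1},\Pi)\le W_{n-1}$, so the norm is at most $W_{n-1}+DT_n$.

If rule 2 was used, take the projection $c$, which lies in $X$ because $v_{n-1}$ and $\varphi$ take values in $[0,R]$. For each $q$, a best reply $p$ has $m(p,q)\in\mathbf B$, and hence $(c-x_{n-1})\cdot(m(p,q)-c)\ge0$. By the minimax theorem, $p^n$ satisfies this inequality for all $q$ at once. By the definition of $w$, we have $y=m(p^n,q)$ for some $q$. Thus $(x_{n-1}-c)\cdot(y-c)\le0$, and by induction the norm is at most
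$$\sqrt{(W_{n-1}+DV_{n-1})^2+D^2T_n^2}\ \le\ W_{n-1}+DV_n .$$

*Step 2: the regret.* Let $g$ attain the maximum in (2) at $Hq_{t_n}$. The function $(v,\pi)\mapsto g\cdot\pi-v$ is $(1+L)$-Lipschitz, and it is non-positive on $\mathbf B$. Therefore
$$r^*(q_{t_n})-v_n\ \le\ g\cdot\bar\pi_n-v_n+LW_n/t_n\ \le\ (1+L)\,d(x_n,\mathbf B)+LW_n/t_n .$$
Next let $(p^i,g^i)$ be the certificate that Proposition 1 provides for $p^i$ and $J\pi^i$. Since $J$ is non-expansive and fixes $Hq^i$,
$$\tilde r^i=g^i\cdot J\pi^i\le g^i\cdot Hq^i+Le_i\le r(p^i,q^i)+Le_i\le r^i+(1+L)e_i .$$
Hence $v_n\le\hat r_{t_n}+(1+L)W_n/t_n$. Combining these bounds with (5) gives
$$\mathrm{Reg}_{t_n}\le(2+3L)\,W_n+(1+L)\,DV_n. \tag{6}$$

*Step 3: the noise.* The error $e_i$ is the norm of the average of the $T_i$ martingale differences $(r_\tau,h_\tau)-m(p^i,b_\tau)$, each of norm at most $D$. So $\mathbf Ee_i^2\le D^2/i^2$, and $Z=(\sum_ie_i^2)^{1/2}$ is almost surely finite. By the Cauchy–Schwarz inequality, $W_n\le ZV_n$. Also $V_n\le n^{5/2}$.

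By (1) and (3), the regret grows by at most $R$ per stage. For $t_n\le t<t_{n+1}$ we thus obtain
$$\mathrm{Reg}_t\le\big((2+3L)Z+(1+L)D\big)\,n^{5/2}+R\,(n+1)^2 .$$
Since $t\ge t_n\ge n^3/3$, the right-hand side is at most $Kt^{5/6}$, with $K$ a constant multiple of $1+Z$. □

This argument replaces Propositions 1 and 2 and Lemmas 1–4 of [6]. It needs no large deviation bounds, couplings, enlarged target sets or stochastic approximation lemma. The uniform Lipschitz continuity of $w(p,\cdot)$, which is used without proof in [6], is replaced by the bound $\|g\|\le L$.

*Remark 1.* In [6] the POBE is also expressed as $\varphi(J\pi_t)$, where $\pi_t$ is the signal frequency up to time $t$. By (2), $|\varphi(J\pi_t)-r^*(q_t)|\le L\|\pi_t-Hq_t\|$, which tends to 0 almost surely. Both algorithms therefore attain this form of the envelope as well.

### 3.3 An Example

In the routing game of [6], P1 picks one of three links and earns 1 if it is the one link that works. A one-bit signal equals 0 when link 1 works, equals 1 when link 3 works, and is a fair coin when link 2 works. Condition (1) reads
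$$g(0)\le p(1),\qquad \tfrac12\big(g(0)+g(1)\big)\le p(2),\qquad g(1)\le p(3).$$
A vector $g$ is thus part of a certificate exactly when the positive parts of the three left-hand sides sum to at most 1. This region has four vertices. They are listed below, with $\alpha$ denoting the frequency of signal 0.

| $p$ | $(g(0),g(1))$ | $g\cdot\pi$ |
|---|---|---|
| $(0,0,1)$ | $(-1,1)$ | $1-2\alpha$ |
| $(0,\frac13,\frac23)$ | $(0,\frac23)$ | $\frac23(1-\alpha)$ |
| $(\frac23,\frac13,0)$ | $(\frac23,0)$ | $\frac23\alpha$ |
| $(1,0,0)$ | $(1,-1)$ | $2\alpha-1$ |

The maximum of the last column is the envelope computed in [6]. Attaining it amounts to ordinary regret minimization with four experts.

## 4 General Signals

Suppose now that both players affect the signals. Finding an algorithm for this case was left open in [6] and settled in [7]. The rate below is known from [8, 10]. We recover it by adding the usual exploration and importance weighting (as in [5, 7]) to Algorithm 1.

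Redefine $H_b=(P(s|a,b))_{a,s}\in\mathbb R^{\mathcal A\times\mathcal S}$, and let $g$ range over this space. The columns of $H$ again have a common positive sum, and $Q(q)=\{q'\in\Delta(\mathcal B):Hq'=Hq\}$. So Proposition 1 and (3) hold with the same proof. Make three changes in Algorithm 1:

1. Draw $a_t$ from $\bar p_t(a)=(1-\gamma_t)p_t(a)+\gamma_t/|\mathcal A|$, where $\gamma_t=t^{-1/3}$.
2. Let $h_t$ be the unit vector of $(a_t,s_t)$ divided by $\bar p_t(a_t)$.
3. Take $\eta_t=t^{-2/3}$.

**Theorem 3.** *For every signalling structure, the modified algorithm attains the POBE, and $\mathbf E\,(r^*(q_t)-\hat r_t)^+=O(t^{-1/3})$ uniformly over the strategies of P2.*

*Proof.* We have $\mathbf E_\tau h_\tau=H_{b_\tau}$ and $\mathbf E_\tau\|h_\tau\|^2=\sum_a1/\bar p_\tau(a)\le|\mathcal A|^2\tau^{1/3}$. Define $\zeta_\tau$ with $\bar p_\tau$ in place of $p_\tau$. Since $r(p_\tau,b)\le r(\bar p_\tau,b)+R\gamma_\tau$, inequality (4) holds with the extra term $R\sum_{\tau\le t}\gamma_\tau=O(t^{2/3})$.

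The martingale differences $\xi_\tau$ and $\zeta_\tau$ have second moments $O(\tau^{1/3})$. The last two terms of (4) are therefore $o(t)$ almost surely and $O(t^{2/3})$ in expectation.

Finally, $\mathbf E\,\eta_\tau\|h_\tau\|^2=O(\tau^{-1/3})$, so $\mathbf EG_t=O(t^{2/3})$. The same bound shows that $\sum_\tau\eta_\tau\|h_\tau\|^2/\tau$ has finite mean. This series thus converges almost surely, and Kronecker's lemma gives $G_t=o(t)$. □
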